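# A SHORT PROOF OF THE YEVTUSHENKO–ZHADAN CONDITIONS FOR EXACT AUXILIARY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Yevtushenko and Zhadan found conditions under which a monotone combination of a Lagrange function and a penalty has the same minimizers as a nonlinear programming problem with a saddle point. A short proof is given, in which one chain of inequalities handles exterior, interior and mixed penalties together. All eight of their theorems are recovered, with one misprinted hypothesis of the last theorem corrected. An example shows that the correction is needed.

## 1. Definitions and a linear bound

Let $f:\mathbb{E}^n\to\mathbb{E}^1$ and $g:\mathbb{E}^n\to\mathbb{E}^m$ be continuous functions on Euclidean space. We are concerned with the problem

$$f_*=\min_{x\in X}f(x),\qquad X=\{x\in\mathbb{E}^n\mid g(x)\le 0\}, \tag{1.1}$$

whose solution set $X_*$ is supposed to be nonempty. Fix a set $P\subseteq\mathbb{E}^n$ containing $X_*$ and a set $Y$ of parameters.

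**Definition 1** [1]. *We call $R(x,y)$ an exact auxiliary function (e.a.f.) on $P\times Y$ if, for each $y\in Y$, the set of minimizers of $R(\cdot,y)$ on $P$ is $X_*$.*

The oldest examples are the exact penalty functions of Eremin [2] and Zangwill [3]; Skarin [4] put a Lagrange function in place of the objective. Yevtushenko and Zhadan [1, 5] treated general additive and nonlinear combinations. The main result of [1] is the sufficient condition for nonlinear combinations. It is proved there separately for exterior and interior penalties (Theorems 4 and 5). Its mixed and Lagrangian forms (Theorems 6 and 8) are stated with a reference to those two arguments. Theorem 2 below contains all four statements, and Theorem 1 contains the four additive ones.

Later work on nonlinear combinations includes [6, 7]. Dolgopolik's localization principle [8] derives global exactness from local exactness, but it requires a boundedness condition and concerns all sufficiently large penalty parameters rather than explicit ranges. Reasoning in the space of objective and constraint values is the subject of image space analysis [9], and it also appears in the geometric remarks of [1]. The bound (1.4) below comes from [1], as does the starting point of our argument, which is identified after the proof of Theorem 2. Our comparison of proofs is with [1]; we have not been able to examine those in [5–7].

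Write $s_+=\max[0,s]$ and $s_-=\min[0,s]$, and let $\mathbb{E}^m_+$ and $\mathbb{E}^m_-$ be the nonnegative and nonpositive orthants. Throughout, $L(x,w)=f(x)+\langle w,g(x)\rangle$ is assumed to have a saddle point $[x_*,w_*]\in P\times\mathbb{E}^m_+$:

$$L(x_*,w)\le L(x_*,w_*)\le L(x,w_*)\qquad\forall x\in P,\quad\forall w\in\mathbb{E}^m_+.$$

The left inequality forces $g(x_*)\le0$, so $L(x_*,0)\ge f_*$. Hence

$$f_*\le L(x,w_*)\qquad\forall x\in P. \tag{1.2}$$

Let $X^0=\{x\mid g(x)<0\}$. The penalties of [1] are continuous functions $B(g(x))$ of three types:

- a *strictly exterior* penalty is zero on $X$ and positive elsewhere;
- an *interior* penalty is nonpositive, is negative on $X^0$, and is used with $P\subseteq X$;
- a *strictly mixed* penalty is positive outside $X$ and negative on $X^0$.

For the last two types we keep the regularity convention of [1] that $X$ is the closure of $X^0$. For every type, therefore,

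$$x\in X\iff B(g(x))\le0\qquad\forall x\in P. \tag{1.3}$$

The real numbers $\mu$ such that $\langle u,z\rangle\le\mu B(z)$ for all $z\in Z$ form a closed interval. The polar $B^0(u|Z)$ is its lower end, or its upper end when $B\le0$ on $Z$. We use only the fact that a finite polar belongs to this interval, which is the Minkowski–Mahler inequality.

Parameters will have the form $y=[w,v]$, where $w\in\mathbb{E}^m_+$ and $v$ is arbitrary. For a strictly mixed penalty put

$$\kappa_+=B^0(w_*-w|\mathbb{E}^m),\qquad \kappa_-=B^0(w_*-w|\mathbb{E}^m_-).$$

For a strictly exterior penalty let both symbols denote the first of these numbers, and for an interior penalty the second. For these two types $B^0(w_*-w|g(P))$ may be used instead. As in [1], we assume throughout that $0<\kappa_\pm<+\infty$ for each $y\in Y$.

Given $y\in Y$ and $x\in P$, abbreviate

$$\ell=L(x,w),\qquad \tau=B(g(x)),\qquad \kappa=\begin{cases}\kappa_+,&\tau>0,\\ \kappa_-,&\tau\le0.\end{cases}$$

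Since $\tau\le0$ implies $g(x)\in\mathbb{E}^m_-$, inequality (1.2) gives the linear bound

$$f_*\le\ell+\langle w_*-w,g(x)\rangle\le\ell+\kappa\tau. \tag{1.4}$$

At a point of $X_*$ we have $\ell\le f_*$ and $\tau\le0$, so (1.4) yields

$$\ell=f_*,\quad\tau=0\qquad\forall x\in X_*. \tag{1.5}$$

## 2. Additive auxiliary functions

Let

$$R(x,y)=A(L(x,w),v)+B(g(x)). \tag{2.1}$$

Here and in the next section, put $t_*=A(f_*,v)$. Define $\varphi(s)=s_-/\kappa_+$ for a strictly exterior penalty, and $\varphi(s)=s_-/\kappa_++s_+/\kappa_-$ for the other two types.

**Theorem 1.** *Under the assumptions of Section 1, suppose that for each $y\in Y$*

$$A(\ell,v)-t_*\ge\varphi(\ell-f_*)\qquad\forall x\in P, \tag{2.2}$$

*and that every solution $x\in P$ of the equation $R(x,y)=t_*$ lies in $X_*$. Then* (2.1) *is an e.a.f. on $P\times Y$.*

**Proof.** The function $\varphi$ is nondecreasing, so (2.2) and (1.4) give

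$$R(x,y)-t_*\ge\varphi(-\kappa\tau)+\tau=0.$$

The value $t_*$ is attained on $X_*$ by (1.5), and nowhere else by hypothesis. □

With $w=0$ this gives Theorems 1–3 of [1]. In the second of these $P=X$, so only values $\ell\ge f_*$ occur in (2.2). With $\kappa_\pm=B^0(w_*-w|g(P))$ it gives Theorem 7 of [1], including the relaxed form for exterior penalties.

## 3. Nonlinear auxiliary functions

We turn to the main result, which concerns

$$R(x,y)=H\big(A(L(x,w),v),\,B(g(x))\big). \tag{3.1}$$

The admissible multipliers are those of [1]:

$$W_*=\{w\mid 0\le w\le w_*,\ \ w^i<w_*^i\text{ whenever }w^i_*>0\}.$$

Equivalently, $0\le w\le\theta w_*$ for some $\theta\in[0,1)$. In particular, $0\in W_*$.

In the following conditions $\xi$ is a subgradient of $A(\cdot,v)$ at $f_*$, and $C$, $D$ are positive numbers. All three may depend on $y$.

$$\xi\le D,\qquad H\Big(t,\frac{t_*-t}{D\kappa_+}\Big)>H(t_*,0)\qquad\forall t<t_*, \tag{3.2}$$

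$$H(t,0)>H(t_*,0)\qquad\forall t>t_*, \tag{3.3}$$

$$\xi\ge C,\qquad H\Big(t,\frac{t_*-t}{C\kappa_-}\Big)>H(t_*,0)\qquad\forall t>t_*. \tag{3.4}$$

**Theorem 2.** *Under the assumptions of Section 1, let $H$ be nondecreasing in both arguments. For each $[w,v]\in Y$ suppose that $w\in W_*$, that $A(\cdot,v)$ is convex and strictly increasing, and that*

(a) *conditions* (3.2) *and* (3.3) *hold, if the penalty is strictly exterior;*

(b) *condition* (3.4) *holds, if it is interior;*

(c) *conditions* (3.2) *and* (3.4) *hold, if it is strictly mixed.*

*Then* (3.1) *is an e.a.f. on $P\times Y$.*

**Proof.** Fix $y$. By (1.5), $R(x,y)=H(t_*,0)$ on $X_*$. It remains to show that any $x\in P$ with $R(x,y)\le H(t_*,0)$ belongs to $X_*$.

Put $t=t_*-N\kappa\tau$, where $N$ is $D$, $C$ or $0$ according as $\tau$ is positive, negative or zero. Since $A(\cdot,v)$ increases, $\xi\ge0$, and (1.4) gives

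$$A(\ell,v)\ge t_*+\xi(\ell-f_*)\ge t_*-\xi\kappa\tau\ge t. \tag{3.5}$$

Hence $H(t,\tau)\le R(x,y)\le H(t_*,0)$. This contradicts (3.2) if $\tau>0$ and (3.4) if $\tau<0$. So $\tau=0$, and $x$ is feasible by (1.3).

We now have $H(A(\ell,v),0)\le H(t_*,0)$. Condition (3.3), which also follows from (3.4) by monotonicity, gives $A(\ell,v)\le t_*$, that is, $\ell\le f_*$. Choose $\theta\in[0,1)$ with $w\le\theta w_*$. By $g(x)\le0$ and (1.2),

$$f_*\ge\ell\ge(1-\theta)f(x)+\theta L(x,w_*)\ge(1-\theta)f(x)+\theta f_*.$$

Thus $f(x)\le f_*$, and $x\in X_*$. □

The proofs in [1] lower the *second* argument of $H$. They bound the penalty from below in terms of $f$ and then convert this into a bound in terms of $A$. This is done separately for exterior and interior penalties, and in the exterior case it involves positive parts. It also gives no strict inequality when $A(f(x),y)=A(f_*,y)$. For that leftover case, the proof of Theorem 4 in [1] lowers the *first* argument instead. Our observation is that, by (3.5), this last move works at every point, for either sign of the penalty and for every admissible multiplier. The rest of the original argument can then be dropped.

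For $w=0$, parts (a), (b) and (c) give Theorems 4, 5 and 6 of [1], whose constants are $N_1=D\kappa_+$ and $N_2=C\kappa_-$. In this case $\ell=f(x)$, and the last display of the proof is unnecessary. For general $w\in W_*$, parts (a) and (b) give Theorem 8 of [1], and part (c) gives the mixed version mentioned after it. The sets $T$ and $T(w)$ of [1] serve only to contain the values $t_*$. The hypotheses numbered (4.3) and (4.8) there need not be assumed.

One hypothesis of that Theorem 8 has to be corrected. Formula (4.7) of [1] is printed with $C(w)$ below the *supremum* of the subgradients. It should have the *infimum*, like its counterpart (3.9) there, and it then implies our condition $\xi\ge C$.

To see that the printed version is false, take $n=m=1$, $f(x)=-x$, $g(x)=x$, $P=X$ and $B(z)=z_-$. Then $X_*=\{0\}$, the pair $[0,1]$ is a saddle point, and $\kappa_-=1-w$. Let

$$H(t,\tau)=e^t+\tau,\qquad A(\ell,v)=v+(1-\tfrac12\cos v)\ell,$$

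$$Y=\{[w,v]\mid 0\le w<1,\ (1-w)e^v\ge1\}.$$

The number $C=1$ is below the supremum $3/2$ of the slopes of $A$. The inequality for $H$ in (3.4) holds, because $t_*=v$ and $e^t-e^v>(t-v)/(1-w)$ for $t>v$. Nevertheless, for $y=[0,0]$ we have $R(-1,y)=e^{1/2}-1<1=R(0,y)$.

We close by noting how little the proof of Theorem 2 uses. The set $P$ need not be closed and $H$ need not be continuous. Convexity of $A$ enters only through one supporting line at $f_*$. Monotonicity of $H$ in its second argument serves only to deduce (3.3) from (3.4), so in case (a) it may be omitted.
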